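# Online Learning with Clipped Learning Rates: A Short Regret Analysis of the Stochastic Block Adaptive Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

The stochastic block adaptive gradient algorithm (SBAG) combines random coordinate selection with clipped adaptive learning rates. Its main theorem, due to Liu et al., asserts an explicit regret inequality, from which an $O(\sqrt T)$ rate is inferred. However, both assertions are false under the stated hypotheses. In this study, we give short, self-contained proofs of corrected versions. The inequality holds with its printed constants under a sharp condition on the parameters, and it holds with no added hypothesis once two constants are corrected. The rate follows from a single one-step estimate in the Euclidean norm. If the selection probability is constant or the losses share a minimizer, the regret is at most $o(T)$, and it is $O(\sqrt T)$ when the clipping interval has width $O(1/\sqrt t)$. Explicit examples show that these restrictions cannot be removed.

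## 1. Introduction

Adaptive gradient methods give each coordinate its own learning rate and are a standard tool for training deep neural networks. AdaBound [2] confines these rates to an interval that shrinks to a point. Liu et al. [1] proposed SBAG, which also evaluates only a random subset of the gradient coordinates. Their Theorem 1 bounds its expected regret by means of three lemmata.

That analysis measures distances in a norm weighted by the current learning rates. Because the norm changes at every round, the changes must be controlled coordinate by coordinate. In this study, we avoid that step by measuring all distances in the Euclidean norm.

Theorem 1 of [1] is false as printed, so it cannot be proved at its literal strength. We prove the following instead.

(i) We prove the printed inequality under a parameter condition that is necessary and sufficient for it to hold for all losses, horizons, and momentum decay factors. The experimental parameters of [1] satisfy this condition. With two constants corrected, the inequality holds under the original hypotheses alone (Theorem 1 and Proposition 1).

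(ii) That inequality does not imply sublinear regret. We therefore prove a separate bound, from one lemma, which gives convergence and the $O(\sqrt T)$ rate under the conditions in the abstract (Theorem 2).

(iii) We show that the condition on the width of the clipping interval is necessary, which answers a question raised by Savarese [3]. We also show that varying selection probabilities can cause linear regret (Propositions 2 and 3).

Sections 2 and 3 cover earlier work and notation, and Section 4 recalls the algorithm. Section 5 contains the complete proofs of the upper bounds. Section 6 examines their sharpness, and Section 7 concludes.

## 2. Related Work

Zinkevich [4] proved $O(\sqrt T)$ regret for projected online gradient descent by telescoping squared distances. Beck and Teboulle [5] analyzed mirror descent through the optimality condition of each step and a three-point identity. We use both devices. Wang and Banerjee [6] combined online gradient descent with randomized block coordinate updates.

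Reddi et al. [7] showed that Adam can fail when rare large gradients receive smaller learning rates than frequent small ones. Proposition 2 adapts this mechanism. Alacaoglu et al. [8] improved the analysis of AMSGrad and allowed constant momentum, using the monotonicity of its learning rates. Luo et al. [2] claimed $O(\sqrt T)$ regret for AdaBound, but their proof assumes a monotonicity that clipping does not provide. The same assumption appears in [1], before equation (35).

The closest work is that of Savarese [3], who found this error and refuted the bound of [2]. He proved $O(\sqrt T)$ regret for AdaBound with decaying momentum when the clipping intervals $[l_t,u_t]$ are bounded and satisfy

$$\frac{t}{l_t}-\frac{t-1}{u_{t-1}}\le M. \tag{1}$$

He remarked that vanishing average regret can be shown under the original hypotheses, and left open whether the $O(\sqrt T)$ rate survives. His is the simplest valid regret proof for this family that we know. It treats full gradients, imports the weighted-norm and momentum estimates of [2], and then bounds the increments of each reciprocal learning rate. Our proof needs none of these steps. For the monotone bound functions of [1], it also needs less than (1); see Remark 1.

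Metrics that approach the identity have also been studied offline. Bonettini et al. [9] compared weighted and Euclidean distances to prove convergence of scaled subgradient methods with summable metric deviations. Jin et al. [10] analyzed projected scaled gradient methods under perturbations. Thus, regarding a scaled step as nearly Euclidean is an established idea. What matters here is that the error is proportional to the length of the step, so the learning rate cancels from it.

## 3. Preliminaries

### 3.1. The Online Optimization Problem

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, and let $f_1,f_2,\ldots$ be a fixed sequence of convex losses. At round $t$, a randomized learner chooses $x_t\in\mathcal X$ and pays $f_t(x_t)$. Its expected regret is

$$\widehat R_T=\sum_{t=1}^T\big(\mathbb E[f_t(x_t)]-f_t(x^*)\big), \tag{2}$$

where $x^*$ minimizes $\sum_{t\le T}f_t$ over $\mathcal X$. In [1], the comparator is described as the best decision in hindsight but is written as a minimizer of every $f_t$. Definition (2) covers both readings. In the second, we say that the losses have a *common minimizer*.

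### 3.2. Relevant Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the coordinatewise product. Powers, quotients, and maxima of vectors are also taken coordinatewise. A positive number divided by zero is $+\infty$.

*Definition 1.* Sequences $l_t\ge0$ and $u_t$ are *bound functions* if $l_t$ is nondecreasing, $u_t$ is nonincreasing, and both tend to the same $\alpha>0$. They are called $\mu_{\rm low}(t)$ and $\mu_{\rm upp}(t)$ in [1]. We put $L_\infty=l_1$ and $U_\infty=u_1$.

*Definition 2.* The *relative width* and the *cumulative width* are

$$\varepsilon_t=\min\Big\{1,\frac{u_t}{l_t}-1\Big\},\qquad \Gamma_T=\sum_{t=1}^T\varepsilon_t. \tag{3}$$

The sequence $\varepsilon_t$ is nonincreasing and tends to zero, so $T\varepsilon_T\le\Gamma_T=o(T)$. Since $l_t\to\alpha>0$, it follows that

$$\Gamma_T=O(\sqrt T)\quad\Longleftrightarrow\quad u_t-l_t=O(1/\sqrt t). \tag{4}$$

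## 4. SBAG Algorithm and Assumptions

### 4.1. Algorithm

Fix bound functions, $\beta_1,\beta_2\in[0,1)$, $\lambda\in(0,1)$, and probabilities $p_t\in[p_{\min},p_{\max}]\subset(0,1]$. The momentum weights satisfy $0\le\beta_{1t}\le\beta_1\lambda^{t-1}$. This covers the geometric schedule of [1], whether it starts at $\beta_1$ or at $\beta_1\lambda$.

**Algorithm 1: SBAG [1].** Start from $x_1\in\mathcal X$ and $m_0=v_0=0$. For $t=1,2,\ldots$:

1. Let $g_t=\nabla f_t(x_t)$. Independently of the past, draw $w_t\in\{0,1\}^n$ with $\mathbb P(w_{t,i}=1)=p_t$, and set $d_t=w_t\circ g_t$.
2. Set $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})d_t$.
3. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)d_t^2$ and $\widehat v_t=\max\{v_t,v_{t-1}\}$.
4. Clip each entry of $\alpha/\sqrt{\widehat v_t}$ to $[l_t,u_t]$ to obtain $\widetilde\mu_t$, and set $\mu_t=\widetilde\mu_t/\sqrt t$.
5. Set $x_{t+1}=\operatorname{argmin}_{x\in\mathcal X}\|\mu_t^{-1/2}\circ(x-x_t+\mu_t\circ m_t)\|^2$.

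Let $\mathcal H^t$ be generated by $w_1,\ldots,w_{t-1}$. It determines $x_t$ and $g_t$, and

$$\mathbb E[d_t\mid\mathcal H^t]=p_tg_t,\qquad \mathbb E[\|d_t\|^2\mid\mathcal H^t]=p_t\|g_t\|^2. \tag{5}$$

### 4.2. Assumptions

The assumptions of [1] are in force throughout. We abbreviate their constants $B_\infty$ and $C_\infty$ to $B$ and $C$.

*Assumption 1.* The losses are convex, differentiable, and uniformly Lipschitz on $\mathcal X$.

*Assumption 2.* The Euclidean diameter of $\mathcal X$ is at most $B$.

*Assumption 3.* The gradients satisfy $\|g_t\|\le C$ for all $t$.

The further hypothesis $\beta_1\le\sqrt{\beta_2}$ of [1] is not needed for our upper bounds.

## 5. Convergence Analysis

We first state the inequality in question. Put

$$S_T=\mathbb E\sum_{t=1}^T\|d_t\|^2=\mathbb E\sum_{i=1}^n\|d_{1:T,i}\|^2,$$

and, for $a,b\ge0$, define

$$\Phi_T(a,b)=\frac{(1+p_{\min})B^2a}{2(1-\beta_1)p_{\min}}\Big(\sqrt T+\frac{\beta_1}{1-\lambda}\Big)+\frac{(1+p_{\max})\,b\,U_\infty(2\sqrt T-1)}{(1-\beta_1)^2}\,S_T. \tag{6}$$

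Theorem 1 of [1] asserts that $\widehat R_T\le\Phi_T(L_\infty,\beta_1)$. There the random sum is printed without an expectation, which we supply because $\widehat R_T$ is deterministic.

Both arguments of $\Phi_T$ reflect slips in [1]. Equation (36) there bounds reciprocal learning rates using $L_\infty$, whereas clipping gives $1/L_\infty$. Equation (25) there bounds $\beta_1^{t-j}$ by $\beta_1$, whereas the term $j=t$ equals $1$. The corrected right-hand side is therefore $\Phi_T(1/L_\infty,1)$.

We need two lemmata. The first yields the inequality, and the second yields the rate.

**Lemma 1.** *We have $\widehat R_T\le B\sqrt{TS_T/p_{\min}}$.*

*Proof.* By convexity, the Cauchy–Schwarz inequality, and (5),

$$\widehat R_T\le B\sum_{t=1}^T\mathbb E\|g_t\|\le B\Big(T\sum_{t=1}^T\mathbb E\|g_t\|^2\Big)^{1/2}\le B\sqrt{TS_T/p_{\min}}.\qquad\square$$

**Lemma 2.** *Let $\eta_t=u_t/\sqrt t$. Then $\|x_t-x_{t+1}\|\le\eta_tC$, and every $x\in\mathcal X$ satisfies*

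$$\langle d_t,x_t-x\rangle\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta_t}+\frac{\eta_tC^2}{2}+BC(\varepsilon_t+2\beta_{1t}). \tag{7}$$

*Proof.* Since $m_t$ is a convex combination of $0,d_1,\ldots,d_t$, we have $\|m_t\|\le C$. Put $y=(x_t-x_{t+1})/\eta_t$ and $D=\operatorname{diag}(u_t/\widetilde\mu_t)$. The diagonal entries of $D$ lie between $1$ and $u_t/l_t$. The first-order optimality condition for step 5 is

$$\langle m_t-Dy,\;x_{t+1}-x\rangle\le0\qquad\text{for all }x\in\mathcal X. \tag{8}$$

Taking $x=x_t$ gives $\|y\|^2\le\langle Dy,y\rangle\le\langle m_t,y\rangle$. Hence both $\|y\|$ and $\|m_t-y\|$ are at most $\|m_t\|\le C$, which proves the first claim. Applying the Cauchy–Schwarz inequality, either directly or after (8), gives

$$\langle m_t-y,\;x_{t+1}-x\rangle\le B\min\{\|m_t-y\|,\|(D-I)y\|\}\le BC\varepsilon_t.$$

Since $x_t=x_{t+1}+\eta_ty$, it follows that

$$\begin{aligned}\langle m_t,x_t-x\rangle&\le\langle y,x_{t+1}-x\rangle+\eta_t\langle m_t,y\rangle+BC\varepsilon_t\\&=\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta_t}+\frac{\eta_t}{2}\big(\|m_t\|^2-\|m_t-y\|^2\big)+BC\varepsilon_t.\end{aligned}$$

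The middle term is at most $\eta_tC^2/2$. Finally, $\|d_t-m_t\|=\beta_{1t}\|d_t-m_{t-1}\|\le2C\beta_{1t}$, so replacing $m_t$ by $d_t$ on the left costs at most $2BC\beta_{1t}$. $\square$

**Theorem 1.** *Define*

$$\kappa(a,b)=\frac{2(1+p_{\min})(1+p_{\max})(1+\beta_1)\,ab\,U_\infty}{(1-\beta_1)^3}. \tag{9}$$

*If $\kappa(a,b)\ge1$, then $\widehat R_T\le\Phi_T(a,b)$ for all $T\ge1$. In particular:*

*(i) The printed bound $\widehat R_T\le\Phi_T(L_\infty,\beta_1)$ holds whenever $\kappa(L_\infty,\beta_1)\ge1$.*

*(ii) The corrected bound $\widehat R_T\le\Phi_T(1/L_\infty,1)$ always holds.*

*Proof.* We have $\beta_1/(1-\lambda)\ge\beta_1$ and

$$(\sqrt T+\beta_1)(2\sqrt T-1)-(1+\beta_1)T=(\sqrt T-1)\big((1-\beta_1)\sqrt T+\beta_1\big)\ge0.$$

The arithmetic–geometric mean inequality, applied to the two terms of (6), therefore gives

$$\Phi_T(a,b)\ge\sqrt{\kappa(a,b)}\;B\sqrt{TS_T/p_{\min}}.$$

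Now apply Lemma 1. For (ii), note that $\kappa(1/L_\infty,1)\ge2U_\infty/L_\infty\ge2$ if $L_\infty>0$, while the bound is infinite if $L_\infty=0$. $\square$

This proof never uses the update rule, so the inequality cannot establish convergence. Indeed, $S_T$ grows linearly when the gradient norms stay away from zero, and the bound is then of order $T^{3/2}$. Convergence comes from Lemma 2.

**Theorem 2.** *For every $T\ge1$ and $x\in\mathcal X$,*

$$\sum_{t=1}^Tp_t\,\mathbb E[f_t(x_t)-f_t(x)]\le W_T:=\Big(\frac{B^2}{2\alpha}+U_\infty C^2\Big)\sqrt T+BC\Big(\Gamma_T+\frac{2\beta_1}{1-\lambda}\Big). \tag{10}$$

*If $p_t$ is constant or the losses have a common minimizer, then $\widehat R_T\le W_T/p_{\min}$. This bound is $o(T)$ for all bound functions, and it is $O(\sqrt T)$ when $u_t-l_t=O(1/\sqrt t)$.*

*Proof.* By convexity and (5), $p_t\mathbb E[f_t(x_t)-f_t(x)]\le\mathbb E\langle d_t,x_t-x\rangle$. Now sum (7) over $t$. Because $\eta_t$ is nonincreasing, the distance terms contribute at most

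$$\frac{B^2}{2\eta_1}+\frac{B^2}{2}\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)=\frac{B^2}{2\eta_T}\le\frac{B^2\sqrt T}{2\alpha}.$$

Together with $\sum_{t\le T}\eta_t\le2U_\infty\sqrt T$ and $\sum_t\beta_{1t}\le\beta_1/(1-\lambda)$, this proves (10).

Take $x=x^*$. If $p_t$ is constant, divide by it. If there is a common minimizer, every summand is nonnegative, so $p_t$ may be replaced by $p_{\min}$. The rates follow from $\Gamma_T=o(T)$ and (4). $\square$

*Remark 1.* The proof uses only that the entries of $\widetilde\mu_t$ are positive and lie in $[l_t,u_t]$. It therefore covers AdaBound, where $p_t=1$ and $\widehat v_t=v_t$. To compare with [3], let $\Delta_t=1/l_t-1/u_t$, which is nonincreasing. Summing (1) gives $\sum_{t\le T}t\Delta_t\le MT$, and hence $\Delta_T\le2M/(T+1)$. For the bound functions of Definition 1, condition (1) thus forces width $O(1/t)$, whereas Theorem 2 allows width $O(1/\sqrt t)$.

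## 6. Worst-Case Performance Evaluation

### 6.1. Setup

We evaluate the bounds analytically, first at the parameters of [1] and then on explicit loss sequences. Every example starts at $x_1=0$ and satisfies Assumptions 1–3. Each is compatible with $\beta_{1t}=\beta_1\lambda^{t-1}$ and $\beta_1\le\sqrt{\beta_2}$, and hence with all hypotheses of [1].

### 6.2. Parameters

With $s_t=1/((1-\beta_2)t)$, the bound functions in equations (41) and (42) of [1] are

$$l_t=\frac{0.1}{1+s_t},\qquad u_t=0.1\,(1+s_t).$$

Thus $L_\infty U_\infty=0.01$. At the default value $\beta_1=0.9$, we get $\kappa(L_\infty,\beta_1)>34$, so Theorem 1 gives the inequality with its printed constants.

Moreover, $\varepsilon_t=\min\{1,2s_t+s_t^2\}\le3s_t$, so $\Gamma_T\le3(1+\ln T)/(1-\beta_2)$. Theorem 2 then gives $O(\sqrt T)$ regret for Algorithm 1 at every constant selection probability.

### 6.3. Results

We first show that the condition in Theorem 1 is sharp.

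**Proposition 1.** *If $\kappa(a,b)<1$, then for all sufficiently small $\lambda$ there is a one-dimensional instance with $\widehat R_1>\Phi_1(a,b)$.*

*Proof.* Take $\mathcal X=[-B,0]$, $p_1=p_{\min}$, and $f_1(x)=cx$ with $c>0$. Then $\widehat R_1=Bc$ and $S_1=p_{\min}c^2$. Hence $\Phi_1(a,b)=P+Qc^2$, where $P,Q\ge0$ do not depend on $c$ and

$$4PQ=\kappa(a,b)\,B^2\,\frac{1+\beta_1/(1-\lambda)}{1+\beta_1}.$$

For small $\lambda$, this is less than $B^2$. Then $Bc>P+Qc^2$ at $c=B/(2Q)$ if $Q>0$, and for all large $c$ if $Q=0$. $\square$

For a numerical instance, take $B=c=p_{\min}=p_{\max}=1$, $\beta_1=\beta_2=\lambda=1/2$, and $l_t=u_t=0.01$. The regret is $\widehat R_1=1$, while the bound printed in [1] equals $0.08$.

Next, we show that $\Gamma_T$ cannot be removed from Theorem 2. The construction drives the iterate around a closed loop and charges it a multiple of the relative width on each circuit.

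**Proposition 2.** *Let $p_t=1$, $\beta_1=0$, and $\beta_2\in(0,1)$. For any bound functions, there are a two-dimensional loss sequence with a common minimizer and constants $c,c'>0$ such that $\widehat R_T\ge c\,\Gamma_T-c'$ for all $T$.*

*Proof.* If $l_t=u_t$ for some $t$, then $\Gamma_T$ is bounded and zero losses suffice. Assume therefore that $l_t<u_t$ for all $t$.

Put $G=2/\sqrt{1-\beta_2}$, choose an integer $N\ge4G$ with $\beta_2^NG^2\le1/4$, and let $q=2N+1$. Choose $j_0\ge1$ so that $l_t\ge2\alpha/3$ and $u_t\le3\alpha/2$ for $t\ge j_0q$. At these times,

$$\widehat v_{t,i}\ge\tfrac94\ \Rightarrow\ \widetilde\mu_{t,i}=l_t,\qquad \widehat v_{t,i}\le\tfrac49\ \Rightarrow\ \widetilde\mu_{t,i}=u_t. \tag{11}$$

Let $e=(G,-1/2)$ and $z=-(1,2G)$, so that $\langle e,z\rangle=0$. Let $\mathcal X$ be a closed disc centered at $0$ that contains $z$ and $\alpha e$.

We prescribe the gradients first and construct the losses afterwards. The gradients vanish before round $j_0q$. In the block of $q$ rounds starting at $t=jq$, where $j\ge j_0$, set

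$$g_s=\begin{cases}\big(G,\,-l_t/(2u_t)\big),&s=t,\\[2pt]0,&t<s\le t+N,\\[2pt]-\dfrac{l_t\sqrt s}{Nu_s\sqrt t}\,e,&t+N<s\le t+2N.\end{cases} \tag{12}$$

In the last case, $s<2t$ and $l_t\le u_s$, so both coordinates have absolute value at most $\sqrt2\,G/N<1/2$. Thus $\widehat v_{s,2}\le1/4$ at every round. In the first coordinate, $4\le v_{t,1}\le G^2$. The $N$ zero gradients reduce this value to at most $1/4$, and it stays at most $1/4$ until the block ends. By (11), $\widetilde\mu_t=(l_t,u_t)$, while $\widetilde\mu_s=(u_s,u_s)$ in the last $N$ rounds.

If the block starts at $x_t=0$, its first step therefore leads to $-l_te/\sqrt t$. Each of its last $N$ steps adds $l_te/(N\sqrt t)$. All these points lie in $\mathcal X$, so the projection does not alter them, and the next block again starts at $0$.

Put $r_s=\langle g_s,x_s-z\rangle$. At the start of a block,

$$r_t=G(1-l_t/u_t)\ge G\varepsilon_t/2>0,$$

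where we used $\min\{1,\rho-1\}\le2(1-1/\rho)$ for $\rho\ge1$. In the last $N$ rounds, both $g_s$ and $x_s$ are negative multiples of $e$, so $r_s=\langle g_s,x_s\rangle>0$.

Let $h$ be the Huber function, equal to $\xi^2/2$ for $|\xi|\le1$ and to $|\xi|-1/2$ otherwise. Define $f_s=0$ if $g_s=0$, and otherwise

$$f_s(x)=r_s\,h\big(\langle g_s,x-z\rangle/r_s\big).$$

These losses are convex, differentiable, and $(G+1)$-Lipschitz, and each attains its minimum $0$ at $z$. Also, $\nabla f_s(x_s)=g_s$ and $f_s(x_s)=r_s/2$. By induction, SBAG follows the trajectory above on these losses. Since $\varepsilon_t$ is nonincreasing and at most $1$,

$$\widehat R_T=\frac12\sum_{s=1}^Tr_s\ge\frac G4\sum_{j_0\le j\le T/q}\varepsilon_{jq}\ge\frac{G}{4q}\,(\Gamma_T-j_0q).\qquad\square$$

In this setting, Theorem 2, Proposition 2, and (4) show that the regret is $O(\sqrt T)$ on every admissible loss sequence if and only if $u_t-l_t=O(1/\sqrt t)$. For example, $l_t=\alpha$ and $u_t=\alpha(1+t^{-1/4})$ satisfy the hypotheses of [1] but allow regret of order $T^{3/4}$. The proof is unchanged when $\widehat v_t=v_t$. Hence the question in [3], whether general bound functions guarantee $O(\sqrt T)$ regret for AdaBound, has a negative answer.

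*Remark 2.* Positive momentum does not restore the rate against the best decision in hindsight. With $g_s$ as in (12) and $g_0=0$, use linear losses with gradients $g_s'=(g_s-\beta_{1s}g_{s-1})/(1-\beta_{1s})$. Then $m_s=g_s$, and $\sum_s\|g_s'-g_s\|$ is finite and tends to zero as $j_0\to\infty$. For large $j_0$, every entry of $\widehat v_s$ changes by at most $1/9$, so (11) gives the same trajectory. Comparing with $z$ yields $\widehat R_T\ge\sum_{s\le T}r_s-O(1)$.

Finally, the weights $p_t$ in (10) cannot be dropped in general.

**Proposition 3.** *There is an instance with $l_t=u_t=\alpha$ and $p_t\in\{1/4,1\}$ such that $\widehat R_T\ge T/2-O(\sqrt T)$ for even $T$.*

*Proof.* Let $\mathcal X=[0,1]$. Take $f_t(x)=x$ and $p_t=1$ at odd rounds, and $f_t(x)=-2x$ and $p_t=1/4$ at even rounds. Let $A_1$ and $A_2$ be the sums of $\mathbb E[x_t]$ over the odd and even rounds up to $T$, respectively.

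Inequality (10) with $x=0$ gives $A_1-A_2/2\le O(\sqrt T)$. The step bound in Lemma 2 gives $|A_1-A_2|=O(\sqrt T)$. Hence $A_2=O(\sqrt T)$. The best fixed decision is $x^*=1$, with total loss $-T/2$. Therefore $\widehat R_T=T/2+A_1-2A_2\ge T/2-O(\sqrt T)$. $\square$

## 7. Conclusion

In this study, we corrected the main theorem on SBAG and shortened its proof. The explicit inequality follows from the Cauchy–Schwarz and arithmetic–geometric mean inequalities. It holds as printed under a sharp parameter condition, and for all parameters once two constants are corrected. Convergence follows from one Euclidean estimate, provided that the selection probability is constant or the losses share a minimizer. In those cases, a clipping interval of width $O(1/\sqrt t)$ guarantees $O(\sqrt T)$ regret, and no weaker condition on the width does.

## Data Availability

No data were used in this study.
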